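\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cut}{\mathcal C}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the convergence rates\\ for rolled Gaussian process models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll a manifold over a plane along each of two nearby curves, and compare the traces. If the speeds are bounded, the traces are as close as the curves, up to a constant factor, even when the velocities disagree. We use this fact to give a short proof of the theorem of Preston, Bharath, L\'opez-Custodio and Kume that the mean and covariance of a rolled Gaussian process are estimated uniformly at rate $n^{-1/2}$. The proof needs no entropy or concentration bounds, no holonomy estimate, and no $C^1$ convergence of the sample Fr\'echet mean curve. It also dispenses with one assumption and with one derivative of the paths. The theorem's assumption on the Hessian of the squared distance can be read in two ways. We prove the theorem under the reading on which its original proof relies, and show that under the other it is false.
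\end{abstract}

\section{Introduction}

Curves on a manifold $M$ can be modelled by transferring to $M$ a model for curves in $\R^d$. \citet{PBLK} do this for a Gaussian process with mean $m$ and covariance $K$. They roll $m$ onto $M$ to obtain a curve $\gamma$, and wrap the Gaussian fluctuations around $\gamma$. To estimate $m$ and $K$ from $n$ independent curves, they unroll the sample Fr\'echet mean curve $\hat\gamma$ and unwrap the data along it. Their main result, Theorem 5.2, says that both estimators have uniform error $O_P(n^{-1/2})$.

Unrolling is defined through the velocity of a curve, so it may seem necessary to prove first that the velocity of $\hat\gamma$ converges at this rate. That is the route of the original proof. Our strategy is to show only that the velocity is \emph{bounded}, which suffices because unrolling is Lipschitz in the uniform distance on curves of bounded speed. The uniform distance is in turn easy to control. Up to an isometry and a constant, the gradient of the sample Fr\'echet functional at $\gamma(t)$ is the average of the $n$ Gaussian fluctuations, and this average has the law of a single fluctuation divided by $\sqrt n$.

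\subsection{Related work and contributions}

The only earlier proof that we know is in Appendices C, D.4 and D.5 of \citet{PBLK}. It obtains a $C^1$ rate for $\hat\gamma$ from Bousquet's inequality, symmetrization and Dudley's entropy bound, applied to three classes of functions. It then uses the Borell--TIS inequality and a holonomy bound on three triangles. Uniform rates for Fr\'echet mean curves under other assumptions are due to \citet{DM} and \citet{LY}. \citet{CH} find minimax rates for the mean and covariance of compactly supported curves observed with noise. They transport residuals along geodesics to a fixed point, so the problem of unrolling an estimated curve does not arise.

The devices used below are known. Estimating the position of a centre of mass by a gradient goes back to \citet{Karcher}, and our localization step is the usual consistency argument \citep{BP}. In non-positive curvature, the speed bound would also follow from the contraction property of barycentres \citep{Sturm}. Stability in the uniform norm of differential equations driven by paths of bounded length is classical \citep[Chapter 3]{FV}; \citet[Lemma 2.7]{Erickson} gives a version for development, without a rate. Bounding the Hessian of a distance by the triangle inequality is the barrier method of \citet{Calabi}; see also \citet{KL}. The description of sample means on the circle in our counterexample is that of \citet{HH}. Our contributions are the following.
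\begin{itemize}[leftmargin=*]
\itemsep 0em
\item We combine these devices into a short proof of the rates (Theorem \ref{thm:rates}). It uses no lemma of \citet{PBLK} and assumes no sign for the curvature.
\item We show that the Hessian assumption cannot be read one point at a time (Proposition \ref{prop:cut}). Under that reading the covariance estimator can be inconsistent and the mean estimator undefined.
\item Although it is no longer needed, we recover the $C^1$ rate for $\hat\gamma$ when the curvature tensor has bounded derivative (Proposition \ref{prop:C1}).
\end{itemize}
The whole proof of Theorem \ref{thm:rates} is in Appendices \ref{app:lemmas} and \ref{app:main}.

\section{Preliminaries}

Throughout, $M$ is a complete connected $d$-dimensional Riemannian manifold, with metric $g$, distance $\rho$ and curvature tensor $R$. Riemannian norms are written $\|\cdot\|$, and Euclidean and Frobenius norms $|\cdot|$. The letter $C$ stands for non-random constants that do not depend on $n$ or $t$. The cut locus of $p$ is $\Cut(p)$, and we call $p$ a \emph{pole} if $\Cut(p)$ is empty. In that case every geodesic from $p$ minimizes for all time, and $\exp_p$ is a diffeomorphism onto $M$.

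We use three geometric facts, for the first two of which see \citet[Chapters III and IV]{Sakai}.
\begin{description}
\itemsep 0em
\item[G1.] The relation $q\in\Cut(p)$ is symmetric. The distance to the cut point is a continuous function from the unit tangent bundle to $(0,\infty]$. On the open set where $q\notin\Cut(p)$, the function $\rho^2(p,q)$ is smooth and $\nabla_p\rho^2(p,q)=-2\exp_p^{-1}q$.
\item[G2.] (Hessian comparison.) If $\sec\ge-\kappa$, then $\nabla_p^2\rho(o,p)\le\{1/\rho(o,p)+\sqrt\kappa\}g$ for $p\notin\Cut(o)\cup\{o\}$.
\item[G3.] The points joined to $q$ by more than one minimal geodesic are dense in $\Cut(q)$ \citep{Bishop}. At these points $\rho^2(\cdot,q)$ is not differentiable.
\end{description}
We also use two probabilistic facts \citep[Chapters 3 and 7]{LT}.
\begin{description}
\itemsep 0em
\item[P1.] (Fernique.) The norm of a Gaussian element of a separable Banach space has finite exponential moments of all orders.
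\item[P2.] (Strong law.) Averages of i.i.d.\ random continuous functions on a compact metric space, with integrable supremum norm, almost surely converge uniformly to their mean.
\end{description}

\section{Unrolling and the rolled Gaussian process}

Fix $b\in M$ and an orthonormal frame $U:\R^d\to T_bM$, and use $U$ to identify these two spaces. Let $\alpha:[0,1]\to M$ be a $C^1$ curve with $\alpha(0)\notin\Cut(b)$. Denote by $Q_\alpha(t):T_{\alpha(t)}M\to\R^d$ the parallel transport back along $\alpha$ to $\alpha(0)$, and then along the minimal geodesic to $b$. The \emph{unrolling} of $\alpha$ is
\[
\alpha^\downarrow(t)=\exp_b^{-1}\alpha(0)+\int_0^tQ_\alpha(s)\dot\alpha(s)\,\dd s .
\]

The model of \citet{PBLK} starts from a Gaussian process $z$ in $\R^d$ with mean $m$ and covariance $K$, where each $K(t,t)$ is positive definite. Let $\gamma$ be the \emph{rolling} of $m$, that is, the curve with $\gamma(0)\notin\Cut(b)$ and $\gamma^\downarrow=m$. With $e=z-m$, the \emph{rolled Gaussian process} is
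\[
x(t)=\exp_{\gamma(t)}\{Q_\gamma(t)^{-1}e(t)\},\qquad t\in[0,1].
\]

\section{Rates for fully observed curves}

Let $x_1,x_2,\ldots$ be independent copies of $x$, built from copies $e_1,e_2,\ldots$ of $e$, and put
\[
F(p,t)=\E\rho^2(p,x(t)),\qquad F_n(p,t)=\frac1n\sum_{i=1}^n\rho^2(p,x_i(t)),\qquad \bar e=\frac1n\sum_{i=1}^ne_i .
\]
The sample Fr\'echet mean $\hat\gamma(t)$ minimizes $F_n(\cdot,t)$ over $M$. The estimators are
\[
\hat m=\hat\gamma^\downarrow,\qquad
\hat K(s,t)=\frac1n\sum_{i=1}^n\hat e_i(s)\hat e_i(t)^\top,\qquad
\text{where }\ \hat e_i(t)=Q_{\hat\gamma}(t)\exp^{-1}_{\hat\gamma(t)}x_i(t).
\]
In the notation of \citet{PBLK} these are $U^\top\hat m_b$ and $U^\top\hat K_bU$. We keep their numbering of the assumptions.
\begin{description}
\itemsep 0em
\item[A1.] For each $t$, the unique minimizer of $F(\cdot,t)$ is $\gamma(t)$.
\item[A2.] The sectional curvatures satisfy $|\sec|\le\kappa$ for some $\kappa\ge0$.
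\item[A3.] Almost surely, $z$ has $C^1$ paths.
\item[A5.] For each $t$, almost surely $p\mapsto\rho^2(p,x(t))$ has a Hessian $H_t(p)$ throughout a non-random neighbourhood of $\gamma(t)$; and $\inf_t\lambda_{\min}\{\E H_t(\gamma(t))\}>0$.
\end{description}
Assumption A1 incorporates the standing hypothesis of their \S5, that the rolled mean is the Fr\'echet mean. We do not need their further clause in A1 about minimal geodesics to the cut locus, their requirement of $C^2$ paths in A3, or their assumption A4, which bounds $m$ and $K$.

Their A5 refers to the Hessian field $p\mapsto H_t(p)$ without saying where it is to exist. We have taken it to exist near $\gamma(t)$. Their proof relies on this: in Appendix D.4, the map $(p,t)\mapsto n^{-1}\sum_i\exp_p^{-1}x_i(t)$ is $C^2$ on a whole tube around $\gamma$. A condition of the same form appears in the central limit theorem of \citet{BL}; see also \citet{EGHT}. Since a Gaussian has full support, the condition forces the points near $\gamma$ to be poles (Lemma \ref{lem:poles}). The other possible reading, which we call \emph{pointwise}, asks only that $H_t(p)$ exist almost surely for each fixed $p$, as in their Lemma C.4. We return to it after the theorem.

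\begin{theorem}[Rates of convergence]
\label{thm:rates}
Assume A1--A3 and A5. Almost surely, for all large $n$, the curve $\hat\gamma$ is unique and $C^1$, and the estimators are defined. Moreover,
\begin{enumerate}
\itemsep 0em
\item[(a)] $\sup_{t\in[0,1]}|\hat m(t)-m(t)|=O_P(n^{-1/2})$;
\item[(b)] $\sup_{s,t\in[0,1]}|\hat K(s,t)-K(s,t)|=O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

Under the pointwise reading, both parts fail.

\begin{proposition}[Failure in the presence of cut points]
\label{prop:cut}
\leavevmode
\begin{enumerate}
\itemsep 0em
\item[(i)] If $\gamma(t)$ is not a pole, then $\limsup_n\tr\hat K(t,t)<\tr K(t,t)$ almost surely, whatever isometry is used for $Q_{\hat\gamma}(t)$.
\item[(ii)] Let $M=\R/2\pi\mathbb Z$, $b=0$ and $z(t)=(1+t)\xi$, with $\xi\sim N(0,1)$. Then A1--A4 of \citet{PBLK} hold, and $\E H_t(p)=2$ for all $p$ and $t$. Yet the probability that a continuous sample Fr\'echet mean curve exists, as unrolling requires, tends to zero.
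\end{enumerate}
\end{proposition}

\begin{remark}
\label{rem:sharp}
On a homogeneous manifold, either every point is a pole or none is. The same holds on a manifold without conjugate points, where each $\exp_p$ is a universal covering. If every point is a pole, the two readings of A5 agree and Theorem \ref{thm:rates} applies. If none is, (b) is false for every $m$ and $K$. On these manifolds, therefore, Theorem \ref{thm:rates} covers every case in which the original statement is true, under either reading. They include all symmetric spaces, Stiefel manifolds and non-positively curved manifolds.
\end{remark}

The next result corresponds to Theorem 5.1(c) of \citet{PBLK}, with an extra hypothesis that holds on every homogeneous manifold. It plays no part in the proof of Theorem \ref{thm:rates}.

\begin{proposition}[Convergence of velocities]
\label{prop:C1}
Assume A1--A3 and A5, and that $\nabla R$ is bounded. Then $\hat\gamma\to\gamma$ in $C^1$ at rate $O_P(n^{-1/2})$, in normal coordinates at $\gamma(0)$.
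\end{proposition}

\begin{example}
Let $M$ be a Hadamard manifold with curvature bounded below, such as hyperbolic space or the positive definite matrices with the affine-invariant metric. Every point is a pole and $H_t\ge2g$, so A5 holds. Exponential maps do not decrease distances, so
\[
F(\exp_{\gamma(t)}u,t)\ge\E\|u-Q_\gamma(t)^{-1}e(t)\|^2=\|u\|^2+F(\gamma(t),t),
\]
which gives A1. Theorem \ref{thm:rates} thus applies whenever $z$ has $C^1$ paths.
\end{example}

\section{Discussion}

The proof gives a pathwise comparison with the Euclidean problem. For large $n$, both $\hat m-m$ and the difference between $\hat K(s,t)$ and $n^{-1}\sum_ie_i(s)e_i(t)^\top$ are bounded by a constant times $\sup_t|\bar e(t)|$, the error of the Euclidean sample mean.

We make no claim about two situations that satisfy A5 only in the pointwise sense. In the first, every $\gamma(t)$ is a pole but no neighbourhood of $\gamma$ consists of poles; this cannot occur on the manifolds of Remark \ref{rem:sharp}. In the second, some $\gamma(t)$ has cut points, so that (b) is false, and one asks whether (a) alone survives in a particular model. There one must allow for jumps of $\hat\gamma$, and for the contribution of the cut locus to the Hessian of $F$ \citep{HLW}.

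\appendix

\section{Supporting lemmas}
\label{app:lemmas}

Assumptions A1--A3 and A5 are in force in this appendix. By A3 and P1, $m$ is $C^1$, and hence so are $\gamma$, $e$ and $x$.

\subsection{Geometric lemmas}

\begin{lemma}
\label{lem:poles}
The curve $\gamma$ lies in an open set of poles.
\end{lemma}
\begin{proof}
Fix $t$, and let $B$ be an open neighbourhood of $\gamma(t)$ as in A5. The set $O=\{q:\Cut(q)\cap B\ne\emptyset\}$ is open by G1, and $\mathbb P(x(t)\in O)=0$ by G3 and A5. But $x(t)$ has full support, being the image of a non-degenerate Gaussian under a continuous surjection. So $O$ is empty, and by symmetry of the cut relation every point of $B$ is a pole.
\end{proof}

In particular,
\begin{equation}
\label{eq:unwrap}
Q_\gamma(t)\exp^{-1}_{\gamma(t)}x(t)=e(t),\qquad \rho(\gamma(t),x(t))=|e(t)|.
\end{equation}
Fix $\epsilon>0$ such that the open set contains all points at distance at most $2\epsilon$ from $\gamma([0,1])$. Let $\T$ be the compact tube of points at distance at most $\epsilon$. Normal coordinates at the pole $\gamma(0)$ form a global chart, in which we subtract points and write $Q_\alpha(t)$ as a matrix. On compact sets, the norms and distances of this chart are equivalent to the Riemannian ones.

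\begin{lemma}
\label{lem:hess}
For $p\in\T$ and $q\in M$, the Hessian of $\rho^2$ on $M\times M$ has norm at most $C\{1+\rho(p,q)\}$ at $(p,q)$. The same bound therefore holds for the first covariant derivatives of $\exp_p^{-1}q$ in $p$ and in $q$.
\end{lemma}
\begin{proof}
By continuity we may assume that $r=\rho(p,q)>0$. Let $\sigma$ be the unit-speed geodesic with $\sigma(0)=p$ and $\sigma(r)=q$, and put $p'=\sigma(-\epsilon)$, $o=\sigma(r/2)$ and $q'=\sigma(r+\epsilon)$. As $p'$ is a pole, $\sigma$ minimizes on $[-\epsilon,\infty)$. Hence the three functions of $(y,w)$ in
\[
\rho(p',q')-\rho(p',y)-\rho(w,q')\ \le\ \rho(y,w)\ \le\ \rho(y,o)+\rho(o,w)
\]
are smooth near $(p,q)$ and equal at $(p,q)$. Their Hessians there are ordered in the same way, so by G2 the eigenvalues of $\nabla^2\rho$ lie between $-(1/\epsilon+\sqrt\kappa)$ and $2/r+\sqrt\kappa$. Now use $\nabla^2\rho^2=2\,\dd\rho\otimes\dd\rho+2r\nabla^2\rho$, and G1 for the last assertion.
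\end{proof}

\begin{lemma}[Unrolling is Lipschitz at bounded speed]
\label{lem:unroll}
For each $L$ there are $\delta_0,C>0$ such that every $C^1$ curve $\alpha$ with $\sup_t|\dot\alpha|\le L$ and $\delta:=\sup_t|\alpha-\gamma|\le\delta_0$ satisfies
\[
\sup_t|Q_\alpha-Q_\gamma|+\sup_t|\alpha^\downarrow-\gamma^\downarrow|\le C\delta .
\]
\end{lemma}
\begin{proof}
Let $\Gamma_p(v)$ be the Christoffel matrix, so that parallel fields along $\alpha$ solve $\dot X=-\Gamma_\alpha(\dot\alpha)X$. Since $Q_\alpha X$ is constant for such $X$, the $d\times(d+1)$ matrix $G_\alpha=(Q_\alpha,\alpha^\downarrow)$ solves
\[
\dot G_\alpha=G_\alpha\,\omega_\alpha(\dot\alpha),\qquad
\omega_p(v)=\begin{pmatrix}\Gamma_p(v)&v\\0&0\end{pmatrix}.
\]
Here $\omega_p(v)$ is smooth in $p$ and linear in $v$. For small $\delta_0$, the initial value $G_\alpha(0)$ is a smooth function of $\alpha(0)$, because $\gamma(0)\notin\Cut(b)$. Also $|G_\alpha|\le C$, because $Q_\alpha$ is an isometry and $|\dot\alpha|\le L$. Put
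\[
D=G_\alpha-G_\gamma-G_\gamma\,\omega_\gamma(\alpha-\gamma).
\]
Then $D=G_\alpha-G_\gamma+O(\delta)$ and $D(0)=O(\delta)$, and
\begin{align*}
\dot D&=G_\alpha\,\omega_\gamma(\dot\alpha)-G_\gamma\,\omega_\gamma(\dot\gamma)-G_\gamma\,\omega_\gamma(\dot\alpha-\dot\gamma)+O(\delta)\\
&=(G_\alpha-G_\gamma)\,\omega_\gamma(\dot\alpha)+O(\delta).
\end{align*}
Thus $|\dot D|\le C|D|+C\delta$, and Gr\"onwall's inequality gives $|D|\le C\delta$.
\end{proof}

\subsection{Probabilistic lemmas}

\begin{lemma}
\label{lem:moments}
The variable $W=1+\sup_t\{|e(t)|+|\dot e(t)|+\|\dot x(t)\|\}$ has finite moments of all orders.
\end{lemma}
\begin{proof}
We have $\dot x(t)=J(1)$, where $J(s)=\partial_t\exp_{\gamma(t)}\{sQ_\gamma(t)^{-1}e(t)\}$ is a Jacobi field with $\|J(0)\|=|\dot m(t)|$ and $\|J'(0)\|=|\dot e(t)|$. Assumption A2 bounds $R$, so $\|J''\|\le Ca^2\|J\|$ with $a=1+|e(t)|$. Gr\"onwall's inequality for the pair $(aJ,J')$ gives $\|\dot x(t)\|\le\exp(Ca)\{|\dot m(t)|+|\dot e(t)|\}$. Now apply P1 to $e$ in $C^1([0,1],\R^d)$.
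\end{proof}

Write $W_i$ for the copy of $W$ belonging to $x_i$. Below, ``eventually'' means almost surely for all large $n$, simultaneously for all $t$. For instance, eventually $n^{-1}\sum_iW_i^2\le C$.

\begin{lemma}
\label{lem:mean}
Eventually $\hat\gamma$ is unique and $C^1$, lies in $\T$, and satisfies
\[
\rho(\hat\gamma(t),\gamma(t))\le C|\bar e(t)|,\qquad \|\dot{\hat\gamma}(t)\|\le C .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:unwrap}, $\rho(p,x(t))\le CW$ for $p$ in a compact set. By Lemma \ref{lem:hess}, $\|H_t(p)\|\le CW$ on $\T$. So by P2, almost surely $F_n\to F$ uniformly on compact sets and $\nabla^2_pF_n\to\E H_t(p)$ uniformly on $\T\times[0,1]$, and both limits are continuous. By A5 there are then $\lambda>0$ and $0<r<\epsilon/2$ such that eventually
\begin{equation}
\label{eq:convex}
\nabla^2_pF_n(p,t)\ge\lambda g\qquad\text{whenever }\rho(p,\gamma(t))\le2r .
\end{equation}

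Minimizers of $F_n(\cdot,t)$ exist because $M$ is complete. By the triangle inequality, eventually each minimizer $p$ satisfies
\[
\rho(p,\gamma(t))\le F_n(p,t)^{1/2}+F_n(\gamma(t),t)^{1/2}\le2F_n(\gamma(t),t)^{1/2}\le C .
\]
On the compact set $\{(p,t):r\le\rho(p,\gamma(t))\le C\}$, A1 bounds $F(p,t)-F(\gamma(t),t)$ away from zero. Hence eventually all minimizers lie within $r$ of $\gamma(t)$.

A minimal geodesic between two points within $r$ of $\gamma(t)$ stays within $2r$ of it, where \eqref{eq:convex} applies. So the minimizer is unique. Integrating \eqref{eq:convex} from $\hat\gamma(t)$ to $\gamma(t)$, and using G1 and \eqref{eq:unwrap}, gives
\[
\lambda\,\rho(\hat\gamma(t),\gamma(t))\le\|\nabla_pF_n(\gamma(t),t)\|=2|\bar e(t)| .
\]
A unique minimizer confined to a compact set is continuous in $t$. The implicit function theorem, applied to $\nabla_pF_n=0$, therefore shows that $\hat\gamma$ is $C^1$ with $(\nabla_p^2F_n)\dot{\hat\gamma}=-\partial_t\nabla_pF_n$. By \eqref{eq:convex} and Lemma \ref{lem:hess},
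\[
\lambda\|\dot{\hat\gamma}\|\le\frac Cn\sum_{i=1}^n\{1+\rho(\hat\gamma,x_i)\}\|\dot x_i\|\le\frac Cn\sum_{i=1}^nW_i^2\le C.\qedhere
\]
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:rates}}
\label{app:main}

Let $\delta_n=\sup_t|\bar e(t)|$. By P2, $\delta_n\to0$ almost surely. Since $\sqrt n\,\bar e$ has the same law as $e$, also $\delta_n=O_P(n^{-1/2})$. By Lemmas \ref{lem:mean} and \ref{lem:unroll}, eventually the estimators are defined and
\begin{equation}
\label{eq:main}
\sup_t|\hat m-m|+\sup_t|Q_{\hat\gamma}-Q_\gamma|\le C\delta_n .
\end{equation}
This proves (a).

By Lemma \ref{lem:hess}, the coordinates of $\exp_p^{-1}x_i(t)$ and their derivatives in $p$ are bounded by $CW_i$ on $\T$. Moving $p$ along the geodesic from $\gamma(t)$ to $\hat\gamma(t)$ thus changes them by at most $CW_i\delta_n$. With \eqref{eq:unwrap} and \eqref{eq:main}, this gives $\sup_t|\hat e_i-e_i|\le CW_i\delta_n$. So, writing $K_n(s,t)=n^{-1}\sum_ie_i(s)e_i(t)^\top$, eventually
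\[
\sup_{s,t}|\hat K-K_n|\le\frac{C\delta_n}n\sum_{i=1}^nW_i^2\le C\delta_n .
\]

It remains to compare $K_n$ with $K$. Let $f_i=e_i(0)$ on $[-1,0)$ and $f_i=\dot e_i$ on $[0,1]$, so that $e_i(t)=\int_{-1}^tf_i$ and $|f_i|\le W_i$. Then $(K_n-K)(s,t)$ is the integral over $[-1,s]\times[-1,t]$ of the centred average
\[
\Delta_n(u,v)=\frac1n\sum_{i=1}^n\left\{f_i(u)f_i(v)^\top-\E f_i(u)f_i(v)^\top\right\},
\]
for which $\E|\Delta_n(u,v)|^2\le\E W^4/n$. Hence
\[
\E\sup_{s,t}|K_n-K|\le\int_{-1}^1\!\int_{-1}^1\E|\Delta_n(u,v)|\,\dd u\,\dd v\le4(\E W^4/n)^{1/2},
\]
and (b) follows. \qed

\subsection{Proof of Proposition \ref{prop:cut}}

For (i), isometries preserve norms, so almost surely
\[
\tr\hat K(t,t)=F_n(\hat\gamma(t),t)\le F_n(\gamma(t),t)\to\E\rho^2(\gamma(t),x(t)).
\]
We always have $\rho(\gamma(t),\exp_{\gamma(t)}v)\le\|v\|$. If $\gamma(t)$ is not a pole, the inequality is strict on a non-empty open set of $v$, which has positive Gaussian measure. The limit is then less than $\E|e(t)|^2=\tr K(t,t)$.

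For (ii), $\gamma\equiv0$, and $H_t(p)=2$ unless $x(t)$ is antipodal to $p$. The circle is flat, two minimal geodesics join antipodes, the paths of $z$ are smooth, $m=0$ and $K$ is bounded. Of A1--A4, it remains to check that $0$ is the unique Fr\'echet mean. By Jacobi's triple product, the wrapped normal density $h(y)$ of $x(t)$ is proportional to $\prod_{j\ge1}(1+2a^{2j-1}\cos y+a^{4j-2})$ for some $0<a<1$, so it decreases strictly with $\rho(0,y)$. The reflection $y\mapsto p-y$ then gives, for $p\ne0$,
\[
2\{F(p,t)-F(0,t)\}=\int_M\{\rho^2(p,y)-\rho^2(0,y)\}\{h(y)-h(y-p)\}\,\dd y>0 .
\]

The function $F_n(\cdot,t)$ is smooth except for concave corners, so each minimizer is a stationary point. Hence $n\hat\gamma(t)\equiv(1+t)\sum_i\xi_i$ modulo $2\pi$. If $\hat\gamma$ is continuous, it follows that
\begin{equation}
\label{eq:wind}
\hat\gamma(1)-\hat\gamma(0)\equiv\frac1n\sum_{i=1}^n\xi_i\pmod{2\pi}.
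\end{equation}
Write $\xi_i=\theta_i+2\pi k_i$ with $\theta_i\in[-\pi,\pi)$ and $k_i\in\mathbb Z$. The sample Fr\'echet mean of independent points with absolutely continuous laws is almost surely unique \citep{AM}, so the $\theta_i$ determine $\hat\gamma(0)$ and $\hat\gamma(1)$. Given the $\theta_i$, therefore, \eqref{eq:wind} confines $\sum_ik_i$ to one residue class modulo $n$. By Fourier inversion on $\mathbb Z/n\mathbb Z$ and independence, the probability of \eqref{eq:wind} is at most
\[
\frac1n\sum_{j=0}^{n-1}\psi(2\pi j/n)^n,\qquad \psi(u)=\E\bigl|\E\{\exp(\mathrm iuk_1)\mid\theta_1\}\bigr|\le1 .
\]
Given $\theta_1$, every integer value of $k_1$ has positive probability. So the continuous function $\psi$ is less than $1$ on $(0,2\pi)$, and the bound tends to zero. \qed

\subsection{Proof of Proposition \ref{prop:C1}}

Write $\ell(p,q)=\exp_p^{-1}q$ for $p\in\T$, and let $E$ denote any bound of the form $C\exp\{C\rho(p,q)\}$. We first show that the second derivatives of $\ell$ are at most $E$. Vary $(p,q)$ linearly in normal coordinates of $M\times M$, along two unit vectors with parameters $a_1,a_2$. Put $c=\exp_p(s\ell)$, $S=\partial_sc$, $J_k=\partial_{a_k}c$ and $Y=\nabla_{a_1}J_2$, and evaluate at $a_1=a_2=0$, where $Y(0)=Y(1)=0$. By Lemma \ref{lem:hess} and the Gr\"onwall argument of Lemma \ref{lem:moments}, $\|J_k\|+\|J_k'\|\le E$.

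Differentiating the Jacobi equation gives $Y''+R(Y,S)S=Z$, where $Z$ is a sum of contractions of $R$ and $\nabla R$ with $S$, $J_k$ and $J_k'$. Thus $\|Z\|\le E$, and by Gr\"onwall's inequality the solution $Y_0$ with zero initial data has $\|Y_0\|\le E$. As $Y-Y_0$ is a Jacobi field vanishing at $0$, we have $Y'(0)=-\dd_q\ell\,(Y_0(1))$, which is at most $E$ in norm by Lemma \ref{lem:hess}. The same then holds for $\nabla_{a_1}\nabla_{a_2}\ell=Y'(0)+R(J_1,S)J_2|_{s=0}$, as claimed.

In the global chart, let $v=\hat\gamma-\gamma$ and $\Psi_n(u,t)=n^{-1}\sum_i\ell(\gamma(t)+u,x_i(t))$. For small $u$, the bound just proved, P1 and Lemma \ref{lem:moments} show that eventually
\[
|\partial_u\partial_t\Psi_n|\le\frac Cn\sum_{i=1}^nW_i\exp\Bigl(C\sup_t|e_i(t)|\Bigr)\le C .
\]
Now differentiate $\Psi_n(v(t),t)=0$. At $u=v(t)$ the matrix $\partial_u\Psi_n$ represents $-\frac12\nabla^2_pF_n$, which has bounded inverse by \eqref{eq:convex}. Since $\Psi_n(0,t)=Q_\gamma(t)^{-1}\bar e(t)$, Lemma \ref{lem:mean} gives, eventually,
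\[
|\dot v(t)|\le C|\partial_t\Psi_n(0,t)|+C|v(t)|\le C\{|\bar e(t)|+|\dot{\bar e}(t)|\}.
\]
The supremum of the right-hand side is $O_P(n^{-1/2})$, because $\sqrt n\,\bar e$ has the law of $e$ in $C^1$. \qed

\end{document}
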